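# A Short Proof of Convergence for the Fixed Point Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choi and Van Roy proved that their fixed point Kalman filter converges with probability one, as a consequence of a general theorem on stochastic approximation with Markovian samples and random matrix gains. We give a short and elementary proof of both results. A second moment calculation shows that weighted transition frequencies of the Markov chain converge. A change of variables then shows that the algorithm converges along every sample path on which these frequencies and the gains do. The argument uses no martingales, stopping times, Poisson equations, or differential equations, and it needs no separate proof that the iterates are bounded. It also requires less than the original theorems: the step sizes need not be monotone, the chain need not be stationary, and nothing is asked of the gains beyond convergence.

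**Key Words:** Kalman filter, Markovian noise, matrix gain, stochastic approximation, temporal–difference learning.

## 1 Introduction

We study the following question about stochastic approximation:

> Suppose that $\theta_{t+1}=\theta_t+\gamma_t\Gamma_t h(\theta_t,x_t,x_{t+1})$, where $x_t$ is a Markov chain on a finite set $S$ and the random matrices $\Gamma_t$ tend to the identity. If the steady–state average of $h$ points toward the origin, why does $\theta_t$ converge to $0$?

Three features complicate the answer. The samples are correlated with the iterates. The noise grows with $\theta_t$, which is not known in advance to be bounded. Finally, the gains $\Gamma_t$ may admit no deterministic bound. Each of these makes expectations involving $\theta_t$ awkward to estimate, and the proof in this paper takes no such expectation.

### 1.1 The Fixed Point Kalman Filter

Let the chain have transition matrix $P$ and invariant distribution $\pi$. Put $D=\mathrm{diag}(\pi)$ and $\|J\|_D=(J'DJ)^{1/2}$, and let $F$ be a contraction in this norm. Choi and Van Roy [6] approximate the fixed point of $F$ by a vector $\Phi r$, where $\Phi$ is an $|S|\times K$ matrix with rows $\phi'(x)$. Their algorithm is

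$$r_{t+1}=r_t+\gamma_tH_t\phi(x_t)\big((F\Phi r_t)(x_t)+w_{t+1}-(\Phi r_t)(x_t)\big), \tag{1}$$

where $w_{t+1}$ is sampling noise and $H_t$ estimates $(\Phi'D\Phi)^{-1}$.

The analysis in [6] reduces (1) to the question above. It then truncates the gains, divides time into excursions from a distinguished state, and freezes the iterate, gain, and step size over each excursion. Five error terms are estimated separately so that a supermartingale convergence theorem can be applied. This takes eight lemmas and a corollary.

### 1.2 Other Approaches to Markovian Noise

We know of no later proof written for the theorems of [6] in their full generality. Neighboring results are proved in three main ways.

1. **Poisson's equation** [2]. The most direct version we know is that of Liu, Xie, and Zhang [11]. They correct a Lyapunov function by a solution of Poisson's equation, shift it to restore nonnegativity, derive a conditional drift inequality, and invoke an almost–supermartingale theorem. Their result gives rates and allows general state spaces, but it is stated for power–law step sizes and has no matrix gain.

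2. **Blocking.** Qian et al. [12] sample the iterates along a sparse sequence of times and apply the same kind of supermartingale theorem. The version formally verified by Zhang [17] covers step sizes $(t+2)^{-\nu}$ with $2/3<\nu<1$.

3. **Differential equations.** Here boundedness is a separate task. Liu, Chen, and Zhang [10] establish it by rescaling and compactness, under hypotheses on the step sizes and on the behavior of $h$ at infinity that are absent from [6]. The analysis of a related matrix gain algorithm in [5] assumes boundedness.

### 1.3 Weighted Transition Frequencies

Our proof deduces the general case from one very simple instance.

**Example 1 Estimating Transition Frequencies** *Let $z_t=(x_t,x_{t+1})$, and let $\mu(x,y)=\pi(x)P_{xy}$ be its steady–state distribution. Define $\xi_t\in\Re^{S\times S}$ by $\xi_t(z)=\mathbf 1\{z_t=z\}-\mu(z)$, and let*

$$u_0=0,\qquad u_{t+1}=(1-\gamma_t)u_t+\gamma_t\xi_t. \tag{2}$$

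*This recursion has the form considered above, with identity gain and average update $-u$. When $\gamma_t=1/(t+1)$, the vector $u_t$ is the empirical distribution of the first $t$ transitions minus $\mu$.*

Because $S$ is finite, the noise in the general recursion factors as $G(\theta_t)\xi_t$, where the matrix $G(\theta)$ lists the possible updates at $\theta$. Subtracting $G(\theta_t)u_t$ from $\theta_t$ cancels this noise. If $u_t\to0$, what is left over is negligible compared with $\gamma_t(1+\|\theta_t\|)$, however large $\theta_t$ may be.

The ingredients have precedents. The closest is the subtraction of averaged noise from the iterate by Bravo and Cominetti [3] and Chandak [4]; a similar auxiliary sequence appears in Tsitsiklis [13]. State–dependent corrections belong to the perturbed state method described by Kushner and Yin [8]. Wang, Chong, and Kulkarni [15] characterize convergence through weighted averages of the noise. Pathwise arguments based on convergent averages were given for linear recursions by Walk and Zsidó [14], and for a different optimal stopping algorithm by Yu and Bertsekas [16]. Our proof that $u_t\to0$ adapts the second moment criterion of Davenport, Erdős, and LeVeque [7], and ends with a fact about slowly varying sequences that is familiar in optimization (cf. [1]).

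The difference from [3, 4, 13] lies in what is averaged. When the noise grows with the iterate, its average can only be controlled together with the iterate, as in the inductions of [4]. The sequence (2) averages indicators, so it is bounded and does not involve the algorithm at all.

### 1.4 Contributions and Organization of the Paper

This paper offers:

1. A proof of the two convergence theorems of [6] from two short lemmas, one about a bounded scalar average and the other deterministic. The only result quoted about Markov chains is the geometric convergence of $P^k$.
2. The removal of four hypotheses: monotonicity of the step sizes, stationarity of the chain, adaptedness of the gains, and the bound on increments of the gains.

Section 2 states the general theorem and derives convergence of the filter from it. Section 3 comments on the scope of the method. The appendix proves the general theorem.

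## 2 The Convergence Theorems

Assumptions and theorems are numbered as in [6]. Each assumption is implied by its counterpart there, so each theorem contains the original.

### 2.1 The General Theorem

Fix a symmetric positive definite $d\times d$ matrix $M$, and give $\Re^d$ the norm $\|\theta\|=(\theta'M\theta)^{1/2}$. The case treated in [6] is $d=|S|$ and $M=D$. Given $h:\Re^d\times S\times S\to\Re^d$ and random $d\times d$ matrices $\Gamma_t$, let

$$\theta_{t+1}=\theta_t+\gamma_t\Gamma_th(\theta_t,x_t,x_{t+1}). \tag{3}$$

We begin with the step sizes.

**Assumption 1** *The $\gamma_t$ are deterministic and positive, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.*

In [6] the step sizes are nonincreasing, which together with the two series conditions forces them to be positive. Next come the samples and the gains.

**Assumption 2** *The sequence $x_t$ is an irreducible aperiodic Markov chain on the finite set $S$, with any initial distribution.*

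**Assumption 3** *With probability one, $\Gamma_t\to I$.*

The remaining two conditions concern $h$ and its steady–state average

$$\overline h(\theta)=\sum_{x,y\in S}\pi(x)P_{xy}\,h(\theta,x,y).$$

**Assumption 4** *For some $C$, we have $\|h(\theta,x,y)-h(\tilde\theta,x,y)\|\le C\|\theta-\tilde\theta\|$ for all $\theta,\tilde\theta,x,y$.*

Since $S$ is finite, we may enlarge $C$ so that also $\|h(\theta,x,y)\|\le C(1+\|\theta\|)$. Both bounds pass to $\overline h$.

**Assumption 5** *For some $c>0$, we have $\theta'M\overline h(\theta)\le-c\|\theta\|^2$ for all $\theta$.*

**Theorem 1** *Under Assumptions 1–5, the iterates (3) converge to $0$ with probability one, from any deterministic or random $\theta_0$.*

The proof is given in the appendix.

### 2.2 Application to the Fixed Point Kalman Filter

We return to (1), starting with the operator and the basis functions.

**Assumption 6** *For some $\alpha\in[0,1)$, we have $\|FJ-F\tilde J\|_D\le\alpha\|J-\tilde J\|_D$ for all $J,\tilde J$.*

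**Assumption 7** *The matrix $\Phi$ has rank $K$.*

The projection $\Pi=\Phi(\Phi'D\Phi)^{-1}\Phi'D$ does not increase $\|\cdot\|_D$. Thus $\Pi F$ is a contraction, and exactly one vector $r^*$ satisfies $\Phi r^*=\Pi F\Phi r^*$. The last two assumptions describe the noise and the gains.

**Assumption 8** *The noise is $w_{t+1}=w(r_t,x_t,x_{t+1})$, where $w$ is Lipschitz in its first argument and $\sum_yP_{xy}w(r,x,y)=0$ for all $r$ and $x$.*

Here the noise is indexed as it is used in (1) and in the proof in [6].

**Assumption 9** *With probability one, $H_t\to(\Phi'D\Phi)^{-1}$.*

The usual gain $H_t=\big(\frac1t\sum_{s=1}^t\phi(x_s)\phi'(x_s)\big)^\dagger$ has this limit whenever the state frequencies converge to $\pi$, because inversion is continuous at $\Phi'D\Phi$.

**Theorem 2** *Under Assumptions 1, 2, and 6–9, the iterates (1) converge to $r^*$ with probability one, from any $r_0\in\Re^K$.*

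**Proof:** We use the reduction of [6], carried out directly on the weights. Take $d=K$ and $M=\Phi'D\Phi$, so that $\|\theta\|=\|\Phi\theta\|_D$. Writing $r=r^*+\theta$, set

$$\Gamma_t=H_tM,\qquad h(\theta,x,y)=M^{-1}\phi(x)\big((F\Phi r)(x)+w(r,x,y)-(\Phi r)(x)\big).$$

Then $\theta_t=r_t-r^*$ obeys (3). Assumption 3 follows from Assumption 9, and Assumption 4 holds because $F$ and $w$ are Lipschitz. By Assumption 8, $\overline h(\theta)=M^{-1}\Phi'D(F\Phi r-\Phi r)$, and so

$$\Phi\overline h(\theta)=\Pi F\Phi r-\Phi r=\Pi(F\Phi r-F\Phi r^*)-\Phi\theta .$$

The Cauchy–Schwarz inequality and Assumption 6 now give

$$\theta'M\overline h(\theta)=(\Phi\theta)'D\,\Phi\overline h(\theta)\le-(1-\alpha)\|\theta\|^2 .$$

This is Assumption 5, and Theorem 1 applies. **qed**

## 3 Conclusion

Once its gains converge, the fixed point Kalman filter needs only one thing from the samples, namely that their weighted transition frequencies converge. With $\gamma_t=1/(t+1)$ and the usual gain, Lemma 2 below therefore yields a statement free of probability: under Assumptions 6–8, $r_t\to r^*$ along *every* sequence of states whose empirical transition frequencies tend to $\pi(x)P_{xy}$.

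Like the theorems of [6], the argument relies on finiteness of $S$ and gives no rate of convergence. For general state spaces or for rates, the methods of Section 1.2 remain the appropriate tools.

## A Proof of Theorem 1

The step sizes are deterministic and tend to $0$, while $\theta_0$ and the distribution of $x_0$ are arbitrary. After discarding finitely many steps, we may therefore assume that $\gamma_t\le\min(1,1/c)$ for all $t$. Define $z_t$, $\mu$, $\xi_t$, and $u_t$ as in Example 1.

**Lemma 1** *Under Assumptions 1 and 2, $u_t\to0$ with probability one.*

**Lemma 2** *Let Assumptions 1, 4, and 5 hold. For any fixed sequences of states and gains such that $u_t\to0$ and $\Gamma_t\to I$, and any $\theta_0$, we have $\theta_t\to0$.*

By Lemma 1 and Assumption 3, almost every sample path satisfies the hypotheses of Lemma 2. Theorem 1 follows, and it remains to prove the lemmas.

### A.1 Proof of Lemma 1

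Fix a component $z=(x,y)$ and drop it from the notation, so that $\xi_t$ and $u_t$ are scalars in $[-1,1]$.

For an irreducible aperiodic chain on a finite set, there exist $a>0$ and $\rho\in(0,1)$ such that $|(P^k)_{ij}-\pi(j)|\le a\rho^k$ for all states $i,j$ and all $k\ge0$ [9, Theorem 4.9]. For $k>s$, the Markov property gives

$$E[\xi_k\mid x_0,\ldots,x_{s+1}]=\big((P^{k-s-1})_{x_{s+1}x}-\pi(x)\big)P_{xy},$$

so $|E[\xi_s\xi_k]|\le a\rho^{k-s-1}$. Hence $\sum_{k\ge0}|E[\xi_s\xi_k]|\le B$ for every $s$, where $B=1+2a/(1-\rho)$. For any finitely many real numbers $b_s$, it follows that

$$E\Big[\Big(\sum_sb_s\xi_s\Big)^2\Big]\le\sum_{s,k}\frac{b_s^2+b_k^2}{2}\,\big|E[\xi_s\xi_k]\big|\le B\sum_sb_s^2. \tag{4}$$

Unrolling (2) gives $u_t=\sum_{s<t}\gamma_sp_{s,t}\xi_s$, where $p_{s,t}=\prod_{s<k<t}(1-\gamma_k)\in[0,1]$. Since $\gamma_tp_{s,t}=p_{s,t}-p_{s,t+1}$, the sum $\sum_{t>s}\gamma_tp_{s,t}$ telescopes and is at most $1$. By (4) and $p_{s,t}^2\le p_{s,t}$,

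$$E\Big[\sum_t\gamma_tu_t^2\Big]\le B\sum_s\gamma_s^2\sum_{t>s}\gamma_tp_{s,t}\le B\sum_s\gamma_s^2<\infty .$$

Thus $\sum_t\gamma_tu_t^2<\infty$ with probability one.

Consider a path on which this sum is finite. Since $|u_{t+1}-u_t|\le2\gamma_t$,

$$|u_{t+1}^3-u_t^3|=\big|3u_t^2(u_{t+1}-u_t)+(u_{t+1}+2u_t)(u_{t+1}-u_t)^2\big|\le6\gamma_tu_t^2+12\gamma_t^2 .$$

The right–hand side is summable, so $u_t^3$ converges, and hence so does $u_t$. The limit is $0$ because $\sum_t\gamma_tu_t^2<\infty$ while $\sum_t\gamma_t=\infty$. **qed**

### A.2 Proof of Lemma 2

Let $m_t=1+\|\theta_t\|$. For a positive sequence $b_t$, we write $O(b_t)$ or $o(b_t)$ for a quantity whose norm, divided by $b_t$, is bounded or tends to $0$, respectively. We do not assume that $m_t$ is bounded.

Let $G_t$ be the matrix with columns $h(\theta_t,z)$, $z\in S\times S$. By the definition of $\xi_t$,

$$G_t\xi_t=h(\theta_t,z_t)-\overline h(\theta_t). \tag{5}$$

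The convergent sequence $\Gamma_t$ is bounded, so $\theta_{t+1}-\theta_t=O(\gamma_tm_t)$. Assumption 4 then gives

$$G_t=O(m_t),\qquad G_{t+1}-G_t=O(\gamma_tm_t). \tag{6}$$

Define

$$v_t=\theta_t-G_tu_t .$$

Since $u_t\to0$, we have $v_t-\theta_t=o(m_t)$. In particular, $v_t=O(m_t)$, and for all large $t$,

$$m_t\le2(1+\|v_t\|). \tag{7}$$

Using (2), (3), and then (5),

$$\begin{aligned}
v_{t+1}-v_t&=\gamma_t\Gamma_th(\theta_t,z_t)-\gamma_tG_t(\xi_t-u_t)-(G_{t+1}-G_t)u_{t+1}\\
&=\gamma_t\overline h(\theta_t)+\gamma_t(\Gamma_t-I)h(\theta_t,z_t)+\gamma_tG_tu_t-(G_{t+1}-G_t)u_{t+1}.
\end{aligned}$$

Each of the last three terms is $o(\gamma_tm_t)$, by (6) and the hypotheses $\Gamma_t\to I$ and $u_t\to0$. Moreover, $\overline h(\theta_t)=\overline h(v_t)+o(m_t)$ because $\overline h$ is Lipschitz. Therefore

$$v_{t+1}=v_t+\gamma_t\overline h(v_t)+o(\gamma_tm_t).$$

Now take squared norms. Since $v_t$ and $\overline h(v_t)$ are $O(m_t)$ and $\gamma_t\to0$, Assumption 5 yields

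$$\|v_{t+1}\|^2=\|v_t\|^2+2\gamma_tv_t'M\overline h(v_t)+o(\gamma_tm_t^2)\le(1-2c\gamma_t)\|v_t\|^2+o(\gamma_tm_t^2).$$

Fix $\delta>0$. By (7), $m_t^2=O(\delta+\|v_t\|^2)$, so the last term is at most $c\gamma_t(\delta+\|v_t\|^2)$ from some time $T$ on. Rearranging,

$$\|v_{t+1}\|^2-\delta\le(1-c\gamma_t)\big(\|v_t\|^2-\delta\big),\qquad t\ge T.$$

The factors $1-c\gamma_t$ are nonnegative, and $\prod_{t\ge T}(1-c\gamma_t)=0$ because $\sum_t\gamma_t=\infty$. Hence $\limsup_t\|v_t\|^2\le\delta$. As $\delta$ is arbitrary, $v_t\to0$. By (7), $m_t$ is then bounded, and so $\theta_t=v_t+o(m_t)\to0$. **qed**
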